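# On Inherent Ambiguity and the Precision of Multi-Attribute Data Extraction with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Mukherjee and Ramakrishnan argued that ambiguity among extraction expressions is the source of both lost precision and computational difficulty. We prove a quantitative form of this thesis for learners that receive random examples, ask membership queries, and may output any efficient program. Suppose that each attribute is described by an unknown regular expression or nondeterministic automaton, and that no string matches more than $d$ of them. For every fixed $d$ we give a polynomial time algorithm with recall $1-\varepsilon$ and precision $(1-\varepsilon)/d$ under any distribution on bounded-length strings that match some attribute. In particular, any two disjoint nondeterministic automata can be told apart. If there are pseudorandom functions in $\mathrm{NC}^1$, the factor $1/d$ is optimal for general regular expressions, even when every example matches exactly one attribute.

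## 1 Introduction

A wrapper for a Web source assigns the leaves of a document tree to attributes. In the model of Yang, Mukherjee and Ramakrishnan [20], each attribute has a regular expression, which is matched against the string of tags on a root-to-leaf path. The negative examples of an attribute are the occurrences of the other attributes. Precision is therefore lost when attributes are confused with one another.

For illustration, consider the following expressions from [20] for hospital names, doctor names and phone numbers, where $\alpha=\mathit{table}\cdot\mathit{tr}\cdot\mathit{td}$:
$$E_1=\alpha\cdot p^*\cdot \mathit{font}^*\cdot b\cdot \mathit{font}^*\cdot p^*,\qquad E_2=\alpha\cdot b^*\cdot p\cdot b^*,\qquad E_3=\alpha\cdot p .$$
The path $\alpha\cdot p\cdot b$ matches $E_1$ and $E_2$, and the path $\alpha\cdot p$ matches $E_2$ and $E_3$. No string matches both $E_1$ and $E_3$. We would like a learner to generalize from its examples without ever making one leaf a candidate for both a hospital name and a phone number.

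### 1.1 Issues of Ambiguity in Learning-Based Data Extraction

Two notions are distinguished in [20]. A set of expressions is *unambiguous w.r.t. the examples* if each expression matches its own examples and none of the others. It is *inherently unambiguous* if, in addition, the languages are pairwise disjoint. For a small class of expressions, that paper shows that the existence of a set of the first kind is NP-complete and that the existence of a set of the second kind is decidable.

This makes inherent unambiguity look like an extra burden on the learner. We ask whether it can instead be a help. *If the true expressions overlap little, can an efficient learner achieve high precision and recall? How much precision does each additional overlap cost?*

Two obstacles are known, both under cryptographic assumptions. From random examples alone, one cannot even separate the language of a deterministic automaton from its complement [15]. We therefore let the learner ask which attributes a given path matches. But even with such membership queries, nondeterministic automata and regular expressions cannot be learned [2, 3]. So the learner has to tell the languages apart without learning any one of them.

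### 1.2 Summary of Results

All results concern learning from random paths of bounded length and membership queries. The learned extractor is a polynomial time program and need not be a set of regular expressions.

1. *Learning need not create ambiguity.* Fix $r$. For arbitrary nondeterministic automata, we learn in polynomial time an extractor that reports all true attributes on a $1-\varepsilon$ fraction of the paths. If it reports a group of at most $r$ attributes together on any input at all, then their true languages have a common string (Theorem 3).

2. *Ambiguity $d$ costs at most a factor $d$ in precision.* Fix $d$, and suppose that no string matches more than $d$ attributes. On paths that match some attribute, we obtain recall $1-\varepsilon$ and precision $(1-\varepsilon)/d$ in polynomial time. For inherently unambiguous sets, both are $1-\varepsilon$ (Theorem 4).

3. *This cost cannot be avoided.* Assume that there are pseudorandom functions in $\mathrm{NC}^1$. For general regular expressions, no efficient learner can guarantee noticeable recall together with precision noticeably above $1/d$. This holds even if the expressions are unambiguous w.r.t. every example that can be drawn (Theorem 5). Under the same assumption, the time needed to learn complete candidate lists of length $d$ cannot be polynomial in $d$ (Theorem 6).

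Thus the two notions of unambiguity behave very differently. In the worst case, attainable precision is governed by overlaps on strings that never occur in the data.

Section 2 gives the model. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 discusses related work and Section 6 concludes. The longer proofs are in the appendix.

## 2 Problem Formalization

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string, and $\Sigma^{\le n}$ the set of strings of length at most $n$. We write $[k]$ for $\{1,\dots,k\}$. An NFA is a nondeterministic finite automaton without empty transitions. A regular expression with $s$ occurrences of letters has an NFA with $s+1$ states. Hence our algorithms cover the path abstraction expressions and the union-free expressions of [20].

**Definition 1 (Target)** *A target of size $s$ is a list of languages $L_1,\dots,L_k$, each accepted by an NFA with at most $s$ states. The attributes of a string $w$ are $f(w)=\{b : w\in L_b\}$. The ambiguity degree of the target is $\max_w|f(w)|$.*

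For instance, the target in Section 1 has ambiguity degree 2. Inherent unambiguity means degree at most 1. The languages need not cover $\Sigma^*$, and a single NFA may have any number of accepting runs on a string.

**Definition 2 (Extractor)** *An extractor is a program $H$ that maps each $w\in\Sigma^{\le n}$ to a set $H(w)\subseteq[k]$. For $w$ drawn from a distribution $\mathcal D$, its recall and precision are*
$$\frac{\mathbb E\,|f(w)\cap H(w)|}{\mathbb E\,|f(w)|}\qquad\text{and}\qquad\frac{\mathbb E\,|f(w)\cap H(w)|}{\mathbb E\,|H(w)|}.$$

Whenever we speak of precision and recall, we assume that $\mathcal D$ is supported on $L_1\cup\dots\cup L_k$. This reflects the convention that negative examples come from other attributes. Irrelevant leaves can be included if they have an expression of their own. Some such restriction is needed, since rejecting arbitrary non-members of a single NFA is the hard problem of [2].

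**Definition 3 (Learner)** *A learner is given $\Sigma,k,n,s$ and $\varepsilon,\delta\in(0,1)$. It may draw independent strings from an unknown distribution $\mathcal D$ on $\Sigma^{\le n}$. It may also ask for $f(w)$, which can be empty, for strings $w$ of its choice. It outputs an extractor that makes no queries. The learner is efficient if both it and its extractor run in time polynomial in $|\Sigma|,k,n,s,1/\varepsilon$ and $1/\delta$.*

Our extractors are assembled from programs for a simpler task.

**Definition 4 (Excluder)** *An excluder for $L_1,\dots,L_r$ is a function $e:\Sigma^{\le n}\to[r]$. It is correct on $w$ iff $w\notin L_{e(w)}$.*

For instance, an excluder for $E_1$ and $E_3$ must rule out $E_1$ on $\alpha\cdot p$. On a string that matches neither expression it may rule out either one.

## 3 Computational Aspects of Learning Extractors

Throughout this section $r\ge1$ is a constant, and
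$$m=9(3s+3)^r,\qquad \beta=9r\,3^r m,\qquad \rho=2rm^2+1 .$$

### 3.1 Reducing a Set of Suffixes

An excluder will read its input from left to right. After a prefix $x$, it remembers, for each suffix $y$ on a short list, one attribute $b$ with $xy\notin L_b$. From this it must derive the same information for a larger set $Z$ of suffixes.

This would be easy if the automata were known. For each tuple of states $(q_1,\dots,q_r)$, one from each automaton, keep a suffix in $Z$ that is accepted from all of them, if there is one. The information about this suffix shows that $x$ does not reach one of the $q_b$. Now take any $z\in Z$. In some automaton, every state that accepts $z$ must have been ruled out, since otherwise a whole tuple would survive.

The learner sees no states. We replace them by vectors found with semidefinite programming, and we replace tuples of states by tensor products. The resulting rules have the following form.

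**Definition 5 (Determinant Test)** *A determinant test of order $p$ on $[\mu]$ is a list of rational $p\times p$ matrices $K_0,\dots,K_\mu$. A set $S\subseteq[\mu]$ passes the test iff $\det(K_0+\sum_{t\in S}K_t)\le0$.*

Let $X$ and $Z$ be finite sets of strings. The *cells* of attribute $b$ are
$$C_b=\{(x,z)\in X\times Z: xz\in L_b\}.$$
A *representation* for $b$ consists of rational vectors $h_b$ and $u_{b,x,z}$, for $(x,z)\in C_b$, such that
$$\|h_b\|^2=s+1,\qquad \|u_{b,x,z}\|^2=2,\qquad \langle u_{b,x,z},h_b\rangle=1, \tag{1}$$
$$\langle u_{b,x,z},u_{b,x',z'}\rangle=0\quad\text{whenever } xz'\notin L_b. \tag{2}$$
Let $W_{b,z}$ be the span of the vectors $u_{b,x,z}$ with this $b$ and $z$, and let $P_{b,z}$ be the orthogonal projection onto it. Then $T_z=P_{1,z}\otimes\dots\otimes P_{r,z}$ is also an orthogonal projection.

**Algorithm** *Reduce*$(X,Z)$

1. Query all strings $xz$ with $x\in X$, $z\in Z$, and compute a representation for each $b\in[r]$.
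2. Set $R=h_1\otimes\dots\otimes h_r$ and $\mu=0$.
3. **while** some $z\in Z$ has $\|T_zR\|^2>3^{-r-2}$ **do** increment $\mu$, and set $y_\mu=z$, $A_\mu=T_zR$, $R=R-A_\mu$.
4. **for** each $b\in[r]$ and $t\in[\mu]$ **do** write $A_t$ as a matrix $M_{b,t}$, with rows indexed by the $b$-th tensor factor and columns by the other factors. Set $Q_{b,t}=M_{b,t}M_{b,t}^{\top}$.
5. **for** each $b\in[r]$ and $z\in Z$ **do** start with $V_{b,z}=\operatorname{span}\{P_{b,z}h_b\}$. While the component $g$ of some $u_{b,x,z}$ orthogonal to $V_{b,z}$ satisfies $\sum_{t=1}^{\mu}g^\top Q_{b,t}\,g>1/\beta$, enlarge $V_{b,z}$ by that $u_{b,x,z}$.
6. **return** $y_1,\dots,y_\mu$ and the tests $\tau_{b,z}$, where $S$ passes $\tau_{b,z}$ iff some $v\in V_{b,z}$ satisfies
$$\langle v,h_b\rangle=1\qquad\text{and}\qquad \|v\|^2+\beta\sum_{t\in S}v^\top Q_{b,t}\,v\le3. \tag{3}$$

A vector satisfying (3) plays the role of a state that accepts $z$ and has not been ruled out by the suffixes indexed by $S$. Line 3 selects few suffixes. Line 5 bounds the dimension of each test independently of the number of examples, which is what will make the tests generalize.

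**Theorem 1** *Let $L_1,\dots,L_r$ be a target of size $s$. For fixed $r$, Reduce runs in deterministic time polynomial in $s$ and the total size of $X$ and $Z$. It returns $\mu\le m$ suffixes, and each $\tau_{b,z}$ is a determinant test of order at most $\rho$. For every $z\in Z$:*

*(i) If $x\in X$, $xz\in L_b$, and $xy_t\notin L_b$ for all $t\in S$, then $S$ passes $\tau_{b,z}$.*

*(ii) If $S_1\cup\dots\cup S_r=[\mu]$, then for some $b$ the set $S_b$ fails $\tau_{b,z}$.*

**Proof.** See Appendix A. $\square$

Note that (ii) holds for all choices of the sets $S_b$. This matters because a string may lie outside several languages, and we cannot control which of them the excluder has remembered.

### 3.2 Learning Excluders

The next algorithm takes a finite sample $\mathcal S\subseteq\Sigma^{\le n}$ and builds lists of suffixes from right to left.

**Algorithm** *LearnExcluder*$(\mathcal S)$

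1. Set $Y_n=(\lambda)$.
2. **for** $i=n$ **down to** $1$ **do** Lines 3–5.
3. &emsp; Let $X$ be the set of prefixes of length $i-1$ of strings in $\mathcal S$.
4. &emsp; Call *Reduce*$(X,\{ay: a\in\Sigma,\ y\in Y_i\})$ to obtain suffixes $y^i_1,\dots,y^i_{\mu_i}$ and tests $\tau^i_{b,z}$.
5. &emsp; Set $Y_{i-1}=(\lambda,y^i_1,\dots,y^i_{\mu_i})$.
6. **if** some $y\in Y_0$ lies in all of $L_1,\dots,L_r$ **then return** $y$.
7. For each $y\in Y_0$, let $\sigma_0[y]$ be the least $b$ with $y\notin L_b$. **return** $\sigma_0$, the lists and the tests.

Strings in $Y_i$ have length at most $n-i$, so all queries have length at most $n$.

The output of Line 7 defines an excluder $e$. On input $w=a_1\cdots a_j$ it performs the following step for $i=1,\dots,j$. It forms the sets
$$S_b=\{t\in[\mu_i]:\sigma_{i-1}[y^i_t]=b\}.$$
For each $y\in Y_i$, it lets $\sigma_i[y]$ be the least $b$ for which $S_b$ fails $\tau^i_{b,a_iy}$. Such a $b$ exists by Theorem 1(ii). At the end it outputs $e(w)=\sigma_j[\lambda]$.

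**Theorem 2** *For fixed $r$ and a target $L_1,\dots,L_r$ of size $s$, LearnExcluder runs in polynomial time. It returns either a string of length at most $n$ in $L_1\cap\dots\cap L_r$, or an excluder that is correct on all of $\mathcal S$. The excluder belongs to a class $\mathcal E$ of functions that depends only on $\Sigma,n,s,r$ and satisfies $\ln|\mathcal E|=O(n|\Sigma|r^3m^7)$.*

**Proof.** Every list $Y_i$ has at most $m+1$ entries, so the running time follows from Theorem 1.

Suppose that Line 7 is reached, and let $w=a_1\cdots a_j\in\mathcal S$. We show by induction on $i\le j$ that
$$a_1\cdots a_i\,y\notin L_{\sigma_i[y]}\qquad\text{for all }y\in Y_i .$$
For $i=0$ this is Line 7. For $i\ge1$, put $x=a_1\cdots a_{i-1}$ and suppose that $xa_iy\in L_b$. By induction, $xy^i_t\notin L_b$ for all $t\in S_b$. By Theorem 1(i), $S_b$ passes $\tau^i_{b,a_iy}$, and so $\sigma_i[y]\neq b$. This completes the induction. The case $i=j$, $y=\lambda$ says that $e$ is correct on $w$.

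It remains to count functions. We use Warren's theorem [19] in the form given in [12]: if $M\ge\ell$, then $M$ real polynomials of degree at most $p$ in $\ell$ variables have at most $(8\mathrm e pM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$. The weaker bound $(8\mathrm e pM)^\ell$ holds trivially when $M<\ell$ as well.

By padding with an identity block in $K_0$ and zeros elsewhere, we may regard each test as a test of order $\rho$ on $[m]$. Its behavior is determined by the signs of $2^m$ polynomials of degree at most $\rho$ in its $(m+1)\rho^2$ entries. So the logarithm of the number of behaviors is $O(m^2\rho^2)=O(r^2m^6)$.

Pad each $Y_i$ to $m+1$ entries with dummies that no test depends on, and refer to entries by position. The function $e$ is then determined by the $m+1$ values of $\sigma_0$ and the behaviors of at most $n|\Sigma|(m+1)r$ tests. This gives the bound. $\square$

### 3.3 Learning Extractors

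**Theorem 3** *For every fixed $r$ there is an efficient learner whose output $H$ has the following properties, for every target of size $s$ and every distribution $\mathcal D$ on $\Sigma^{\le n}$.*

*(a) With probability at least $1-\delta$, we have $\Pr_{w\sim\mathcal D}[f(w)\subseteq H(w)]\ge1-\varepsilon$.*

*(b) For every $w\in\Sigma^{\le n}$ and every nonempty $I\subseteq H(w)$ with $|I|\le r$, the languages $L_b$, $b\in I$, have a common string.*

*The learner draws $O\big((k^rn|\Sigma|s^{7r}+\ln(1/\delta))/\varepsilon\big)$ examples.*

**Proof.** Draw a sample $\mathcal S$ of $N$ strings. For every nonempty $I\subseteq[k]$ with $|I|\le r$, run *LearnExcluder* on $\mathcal S$ and the languages indexed by $I$, with $|I|$ in place of $r$. When it returns an excluder, call it $e_I$ and regard its values as elements of $I$. Define
$$H(w)=[k]\setminus\{e_I(w): e_I\text{ was returned}\}.$$

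If $e_I$ was returned, then $I\not\subseteq H(w)$ for every $w$. Otherwise a common string was returned. This proves (b).

Every $e_I$ is correct on $\mathcal S$, so $f(w)\subseteq H(w)$ for all $w\in\mathcal S$. By Theorem 2, $H$ lies in a class $\mathcal H$ that does not depend on the sample and has $\ln|\mathcal H|=O(k^rn|\Sigma|s^{7r})$. We finish with the Occam argument of [6]. A fixed member of $\mathcal H$ that violates the inequality in (a) survives the sample with probability at most $(1-\varepsilon)^N$. By the union bound, any $N\ge(\ln|\mathcal H|+\ln(1/\delta))/\varepsilon$ suffices. $\square$

**Theorem 4** *For every fixed $d\ge1$ there is an efficient learner with the following guarantee on targets of ambiguity degree at most $d$. Its output satisfies $|H(w)|\le d$ for all $w\in\Sigma^{\le n}$. If $\mathcal D$ is supported on $L_1\cup\dots\cup L_k$, then with probability at least $1-\delta$ the recall is at least $1-\varepsilon$ and the precision is at least $(1-\varepsilon)/d$.*

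**Proof.** Apply Theorem 3 with $r=d+1$ and error $\varepsilon/d$. No $d+1$ languages have a common string, so (b) gives $|H(w)|\le d$.

Suppose that the inequality in (a) holds. Then $\mathbb E|f(w)\setminus H(w)|\le d\cdot\varepsilon/d=\varepsilon$, while $\mathbb E|f(w)|\ge1$. This gives the recall. It also gives $\mathbb E|f(w)\cap H(w)|\ge1-\varepsilon$, and dividing by $\mathbb E|H(w)|\le d$ gives the precision. $\square$

For $d=1$ the learned sets $\{w: b\in H(w)\}$ are themselves pairwise disjoint. So an inherently unambiguous target yields an inherently unambiguous extractor.

### 3.4 Resolving Ambiguity

The lists of Theorem 3 can be passed to the bipartite resolution procedure of [20]. That procedure repeatedly takes an attribute with a single remaining candidate value, associates the two, and removes the value from all other attributes.

Suppose that every record has exactly one value for each of the $k$ attributes, and that the path of the $b$-th value lies in $L_b$. If $H$ lists the true attribute of every value in a record, then all associations made for that record are correct. Indeed, by induction, the true value of an unassociated attribute is never removed, so a sole remaining candidate must be that value.

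Now let $\mathcal D$ be the distribution of the path of a uniformly chosen value in a random record. When the inequality in (a) holds, at most a $k\varepsilon$ fraction of the records receive any wrong association. Some attributes may still remain unresolved.

## 4 Limits on Precision

We use the following standard assumption. It follows, for example, from the decisional Diffie–Hellman assumption against polynomial-size circuits [18].

**Assumption A** *There is a family of functions $F_K:\{0,1\}^\kappa\to\{0,1\}^\kappa$, computed by fan-in-two circuits of depth $O(\log\kappa)$, with the following property. For a random key $K$, polynomial-size oracle circuits distinguish $F_K$ from a random function with only negligible advantage.*

Here negligible means $\kappa^{-\omega(1)}$.

**Theorem 5** *Under Assumption A, fix $d\ge2$. For each $\kappa$ there is a random choice of $d$ regular expressions over $\{0,1\}$ of size polynomial in $\kappa$, and a distribution $\mathcal D$ on strings of length polynomial in $\kappa$, such that:*

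*(i) The ambiguity degree is $d$, but every string in the support of $\mathcal D$ matches exactly one expression.*

*(ii) Let $c\ge1$ be an integer, and let a learner and its extractor run in time polynomial in $\kappa$. Except with negligible probability, the extractor has recall less than $\kappa^{-c}$ or precision less than $1/d+\kappa^{-c}$.*

**Proof.** See Appendix B. $\square$

So in the worst case there is no useful tradeoff between the two measures. Precision close to $1/d$ is attainable at almost full recall, and giving up almost all recall does not improve it.

**Theorem 6** *Under Assumption A, no learner that receives $d$ as an input, and is efficient with a polynomial independent of $d$, guarantees both $|H(w)|\le d$ and Theorem 3(a) for all targets of ambiguity degree at most $d$.*

**Proof.** See Appendix B. $\square$

## 5 Related Work

**Wrapper Construction** The model and the two notions of unambiguity come from [20]. Its complexity results concern finding expressions of a prescribed syntax from examples alone. They are compatible with ours, since we allow queries and a different output. We do not address its question about the complexity of finding inherently unambiguous path abstraction expressions.

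**Grammar Inference** The table of prefixes against suffixes is due to Angluin [1], whose algorithm is polynomial in the size of the minimal deterministic automaton. The bounds for learning residual NFAs [7] also depend on that size, which can be exponential in $s$. Multiplicity automata, and hence automata with at most one accepting run per string, are learnable in time polynomial in the rank of the table [5]. This rank can be superpolynomial even when a language and its complement both have small NFAs; see [13, Section 4], which builds on work of Razborov.

The closest earlier problem is learning a deterministic automaton that separates two disjoint languages [10, 16]. It uses membership queries like ours, with a third answer for strings in neither language. Such an automaton can be exponentially larger than the NFAs, as for $\Sigma^*0\Sigma^j$ and $\Sigma^*1\Sigma^j$. The closest result in spirit is Bshouty's algorithm for Boolean functions that have both a small DNF and a small CNF [8]. There the two descriptions are complementary. We know of no earlier polynomial time algorithm for arbitrary disjoint NFAs or for NFAs with bounded overlap. Learning with lists of labels has been studied from a statistical viewpoint in [9].

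**Cryptographic Lower Bounds** Appendix B adapts known ideas to several attributes. Repeating the input so that an automaton can evaluate a shallow circuit is used in [15], following Pitt and Warmuth. Making queries useless by accepting all malformed strings comes from [2]. Hardness for single regular expressions is studied in [3]. Our main contribution is the matching upper bound.

**Semidefinite Methods** Conditions (1) and (2) describe a form of Lovász's orthonormal representations with a handle, and tensoring such representations is also his idea [17]. Line 3 of *Reduce* is a greedy decomposition in the style of Frieze and Kannan [11].

## 6 Conclusion

With membership queries and a fixed ambiguity degree $d$, precision close to $1/d$ is attainable at almost full recall on paths that match some attribute. Under Assumption A this is optimal for general regular expressions. We do not claim the lower bound for the restricted expressions of [20].

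Our polynomials are large, and we have not evaluated the algorithm experimentally. Reducing them would be the first step toward practical use. It would also be interesting to extend Theorem 3 to tree automata, which would handle nested records, and to replace its distributional guarantee by a polynomial mistake bound.

# Appendix

## A Proof of Theorem 1

**Computing representations.** Fix $b$, and take an NFA for $L_b$ with state set $[s]$. For each cell $(x,z)\in C_b$, choose an accepting run on $xz$, and let $q(x,z)$ be its state after $x$. Assign to the cell the standard basis vector of $\mathbb R^s$ indexed by $q(x,z)$. Assign to $h_b$ the all-ones vector.

If $q(x,z)=q(x',z')$, then joining the two runs shows that $xz'\in L_b$. So these vectors satisfy (2). Add the identity to their Gram matrix. The result has exactly the entries prescribed by (1) and (2), and its least eigenvalue is at least 1.

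The learner finds a suitable matrix without knowing the NFA, as follows. Conditions (1) and (2) fix some entries of a symmetric matrix of order $|C_b|+1$. The queries in Line 1 reveal which ones. Consider the values of the remaining entries for which the least eigenvalue is at least $1/2$. They form a convex set with all coordinates in $[-2,2]$, and Gaussian elimination gives a polynomial time separation oracle for it.

Put $\eta=1/(2|C_b|+2)$. Changing each entry by at most $\eta$ changes each eigenvalue by at most $1/2$, so this set contains a ball of radius $\eta$. For a bounded convex set with a separation oracle and such an inner ball, the ellipsoid method finds a rational point within distance $\eta$ of the set in polynomial time [14, Chapter 3]. The resulting matrix is positive semidefinite and has the prescribed entries exactly.

Gaussian elimination writes this matrix as a nonnegative rational combination of matrices $vv^\top$ with $v$ rational. A positive rational $p/q=pq/q^2$ is a sum of $O(\log(2pq))$ rational squares, since each power of two in the binary expansion of $pq$ is a square or twice a square. So the matrix is the Gram matrix of rational vectors of polynomial dimension and bit length, which form a representation.

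**The number of suffixes.** Let $h=h_1\otimes\dots\otimes h_r$, so that $\|h\|^2=(s+1)^r$. Since $T_z$ is an orthogonal projection, iteration $t$ of Line 3 decreases $\|R\|^2$ by exactly $\|A_t\|^2$, which exceeds $3^{-r-2}$. Therefore
$$\sum_{t=1}^{\mu}\|A_t\|^2\le(s+1)^r\qquad\text{and}\qquad\mu\le3^{r+2}(s+1)^r=m. \tag{4}$$
When the loop ends,
$$h=R+\sum_{t=1}^{\mu}A_t,\qquad\text{and}\qquad\|T_zR\|^2\le3^{-r-2}\ \text{ for all }z\in Z. \tag{5}$$

The tensor $A_t$ lies in $W_{1,y_t}\otimes\dots\otimes W_{r,y_t}$. So the columns of $M_{b,t}$ lie in $W_{b,y_t}$, and
$$Q_{b,t}\,u=0\quad\text{for every }u\perp W_{b,y_t}. \tag{6}$$
Moreover, $Q_{b,t}$ is positive semidefinite with trace $\|A_t\|^2$. By (4), the matrix $Q_b=\sum_tQ_{b,t}$ has trace at most $(s+1)^r$.

**The dimension of the tests.** Fix $b$ and $z$. The components $g$ that cause enlargements in Line 5 are nonzero and pairwise orthogonal, and each has $\|g\|^2\le2$. After normalization they form an orthonormal family, and the quadratic form $Q_b$ exceeds $1/(2\beta)$ on each member. The sum of these values is at most the trace of $Q_b$. So there are at most $2\beta(s+1)^r=2rm^2$ enlargements, and $\dim V_{b,z}\le\rho$. By construction, $V_{b,z}\subseteq W_{b,z}$.

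**The form of the tests.** If $C_b$ has no cell with suffix $z$, then $V_{b,z}=\{0\}$ and every set fails. This is the test of order 1 with $K_0=1$ and all other $K_t=0$.

Otherwise $P_{b,z}h_b\ne0$, by (1). Let $B$ be the matrix whose columns are $P_{b,z}h_b$ and the vectors added in Line 5. They form a basis of $V_{b,z}$. Put
$$a=B^\top h_b,\qquad G(S)=B^\top B+\beta\sum_{t\in S}B^\top Q_{b,t}B .$$
Then $a\neq0$ and $G(S)$ is positive definite. The minimum of $\xi^\top G(S)\xi$ subject to $a^\top\xi=1$ is $1/(a^\top G(S)^{-1}a)$. Hence (3) has a solution $v=B\xi$ iff $1-3a^\top G(S)^{-1}a\le0$. Since
$$\det\big(G(S)-3aa^\top\big)=\det G(S)\cdot\big(1-3a^\top G(S)^{-1}a\big),$$
this is the determinant test with $K_0=B^\top B-3aa^\top$ and $K_t=\beta B^\top Q_{b,t}B$.

**Running time.** For fixed $r$ the tensor space has polynomial dimension. Each $P_{b,z}$ is computed exactly from the representation. Each $A_t$, and each value of $R$, is obtained by applying to $h$ at most $m$ matrices of the form $T_z$ or $I-T_z$. The projections in Line 5 can be computed afresh from the current basis. So all numbers are rationals of polynomial bit length, and all loops have polynomially many iterations.

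**Proof of (i).** Let $u=u_{b,x,z}$. Write $u=v+g$ with $v\in V_{b,z}$ and $g\perp V_{b,z}$. We show that $v$ satisfies (3).

Both $u$ and $v$ lie in $W_{b,z}$, and hence so does $g$. Since $P_{b,z}h_b\in V_{b,z}$, we have $\langle g,h_b\rangle=\langle g,P_{b,z}h_b\rangle=0$. Thus $\langle v,h_b\rangle=\langle u,h_b\rangle=1$.

For $t\in S$ we have $xy_t\notin L_b$. By (2), $u$ is orthogonal to $W_{b,y_t}$. By (6), $Q_{b,t}u=0$, and therefore $v^\top Q_{b,t}v=g^\top Q_{b,t}\,g$. Because Line 5 has terminated,
$$\|v\|^2+\beta\sum_{t\in S}v^\top Q_{b,t}v\ \le\ \|u\|^2+\beta\,g^\top Q_b\,g\ \le\ 2+1=3 .$$

**Proof of (ii).** Suppose that every $S_b$ passes $\tau_{b,z}$, with witness $v_b$. Let $U=v_1\otimes\dots\otimes v_r$. Then
$$\langle U,h\rangle=1,\qquad \|U\|^2\le3^r,\qquad T_zU=U .$$
By (5),
$$|\langle U,R\rangle|=|\langle U,T_zR\rangle|\le\sqrt{3^r\cdot3^{-r-2}}=1/3 .$$

For any $b$ and $t$ we can write $\langle U,A_t\rangle=v_b^\top M_{b,t}U'$, where $U'$ is the tensor product of the other $r-1$ witnesses. By the Cauchy–Schwarz inequality,
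$$\langle U,A_t\rangle^2\le3^{r-1}\,v_b^\top Q_{b,t}v_b .$$
Every $t$ lies in some $S_b$, so (3) gives
$$\sum_{t=1}^{\mu}\langle U,A_t\rangle^2\le3^{r-1}\sum_{b=1}^{r}\sum_{t\in S_b}v_b^\top Q_{b,t}v_b\le\frac{r\,3^r}{\beta}=\frac1{9m}.$$
Since $\mu\le m$, a second application of Cauchy–Schwarz gives $|\sum_t\langle U,A_t\rangle|\le1/3$. Now (5) yields
$$1=\langle U,h\rangle=\langle U,R\rangle+\sum_{t=1}^{\mu}\langle U,A_t\rangle\le2/3,$$
a contradiction. $\square$

## B Proofs of the Lower Bounds

**Proof of Theorem 5.** Choose a random key $K$. Reading $F_K(x)$ as an integer, let $\varphi(x)=1+(F_K(x)\bmod d)$. For each $b\in[d]$, the predicate $\varphi(x)=b$ has circuits of depth $O(\log\kappa)$.

By Barrington's theorem [4], a circuit of depth $D$ can be simulated by a width-5 branching program of length $2^{O(D)}$, in which each instruction reads one input bit. Pad our programs to a common length $\ell\ge2$ that is a power of two, polynomial in $\kappa$, and independent of $K$. Let $n=\kappa\ell$.

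View a string of length $n$ as $\ell$ blocks of length $\kappa$, and let instruction $j$ read its bit from block $j$. Let $B_b$ be the set of strings of length $n$ on which the program for $b$ then accepts. Thus $x^\ell\in B_b$ iff $\varphi(x)=b$.

The set $B_b$ has a short regular expression. For one instruction, the blocks that lead from a given state to another are described by an expression of size $O(\kappa)$. For an interval of instructions, take the union, over the five middle states, of the concatenations of the expressions for its two halves. Each doubling multiplies the size by 10 and adds a constant, so the final size is $O(\kappa\ell^4)$.

Let $J$ be the set of all strings that are not of the form $x^\ell$ with $|x|=\kappa$. A string is in $J$ iff its length differs from $n$ or it has different symbols at two positions $i$ and $i+\kappa$. So $J$ also has an expression of polynomial size. Define
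$$L_b=J\cup B_b,$$
and let $\mathcal D$ be the distribution of $x^\ell$ for uniform $x$. Then $f(w)=[d]$ for $w\in J$, and $f(x^\ell)=\{\varphi(x)\}$. This proves (i). It also shows that examples and queries can be simulated with oracle access to $F_K$.

For (ii), let
$$\Delta(x)=\mathbf 1[\varphi(x)\in H(x^\ell)]-|H(x^\ell)|/d\ \in[-1,1].$$
Call $H$ *successful* if its recall is at least $\kappa^{-c}$ and its precision is at least $1/d+\kappa^{-c}$. In that case $\mathbb E|H(x^\ell)|\ge\kappa^{-c}$, and so
$$\mathbb E\,\Delta(x)=\mathbb E|H(x^\ell)|\cdot(\text{precision}-1/d)\ge\kappa^{-2c}.$$

Consider the following distinguisher. It runs the learner, using its oracle in place of $F_K$ and enforcing the polynomial time bounds. It then draws $\kappa^{4c+1}$ uniform points $x$, and accepts iff the average of $\Delta(x)$ is at least $\kappa^{-2c}/2$.

If the oracle is $F_K$ and $H$ is successful, Hoeffding's inequality shows that the distinguisher accepts with probability at least $1-\exp(-\kappa/8)$.

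Now let the oracle be a random function. Except with negligible probability, the test points are distinct and were not used during learning. Condition on the learner's run and on these points. Their labels are then independent, and each is within statistical distance $d2^{-\kappa}$ of uniform on $[d]$. Under uniform labels every $\Delta(x)$ has mean zero. By Hoeffding's inequality again, the distinguisher accepts with negligible probability.

By Assumption A, the learner is therefore successful with only negligible probability. $\square$

**Proof of Theorem 6.** Take the languages $L_1,L_2$ of the preceding construction with two attributes. For $1\le i\le n-\kappa$, add the language $L_{2+i}$ of strings of length $n$ whose symbols at positions $i$ and $i+\kappa$ agree. These languages have small NFAs and do not depend on $K$. There are now $k=n-\kappa+2$ attributes.

A string in all the added languages has the form $x^\ell$, so it lies in only one of $L_1$ and $L_2$. Hence the ambiguity degree is at most $d=k-1$. Every string $w$ in the support of $\mathcal D$ has exactly $d$ attributes. For such a string, $f(w)\subseteq H(w)$ and $|H(w)|\le d$ force $H(w)=f(w)$.

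Run the supposed learner with $\varepsilon=\delta=1/4$, answering queries about the added languages directly. This takes time polynomial in $\kappa$. With probability at least $3/4$, the extractor $H(w)\cap\{1,2\}$ equals $\{\varphi(x)\}$ on at least three quarters of the strings $w=x^\ell$. For the target $L_1,L_2$ it then has recall at least $3/4$ and precision at least $(3/4)/(5/4)=3/5$. This contradicts Theorem 5. $\square$
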